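# Trimming to Ellipticity: Root-n Dimension Reduction and Its Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares and sliced inverse regression estimate the directions of an index model with unknown link when the predictors are elliptically contoured, and trimming is often recommended when they are not. This paper gives a trimming rule that ignores the response and makes these methods $\sqrt n$ consistent and asymptotically normal under their usual moment and rank conditions. The cases are iid, the dimension is fixed, and the predictor distribution need only dominate a multiple of Lebesgue measure near a chosen ellipsoid. With $d$ indices, the link must have Hölder smoothness $s>d/2$, or bounded variation if $d=1$. The threshold is sharp. If $s<d/2$, no estimator is $\sqrt n$ consistent throughout the model, even for binary responses and continuous predictor densities bounded above and below. The case $s=d/2$ is treated only up to a logarithmic factor.

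KEY WORDS: elliptically contoured distribution, linearity condition, outliers, single index model, sliced inverse regression.

## 1 INTRODUCTION

The *$d$–index regression model* is

$$E(W\mid x)=g(B^Tx)\tag{1.1}$$

where $x$ is a $p\times1$ vector of predictors, $B$ is an unknown $p\times d$ matrix of rank $d<p$, and $g$ is an unknown *link*. The vector $W$ is computed from the response $Y$. For example, $W$ may contain $Y$ or the indicators that $Y$ falls in given slices. If $d=1$, write $B=\beta$. The parameter of interest is the orthogonal projection $\Pi$ onto span$(B)$. Throughout, $p$ is fixed and the cases $(x_i,W_i)$, $i=1,\dots,n$, are iid.

If $x$ is elliptically contoured (EC), the link can be ignored. The ordinary least squares (OLS) slope estimates a multiple of $\beta$ (Brillinger 1983; Li and Duan 1989), and sliced inverse regression (SIR) estimates a subspace of span$(B)$ (Li 1991). These results use the linearity of $E(x\mid B^Tx)$. Since $B$ is unknown, one wants linearity in every direction, and this forces $x$ to be EC (Eaton 1986).

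A long-standing remedy is to weight or delete cases until the predictors look EC. Ruud (1986) weights by an estimated density ratio. Cook and Nachtsheim (1994) combine a robust ellipsoid with Voronoi weights. Olive (2002) trims the cases with large robust distances. Olive and Hawkins (2005) argue that the estimator that is actually computed should be provably $\sqrt n$ consistent. They propose practical robust estimators of location and dispersion, and they recommend trimming with the DD plot of classical versus robust distances before running SIR. They give no theory for this last step.

Other methods avoid ellipticity by smoothing, and their theory needs other assumptions. Average derivative estimators need a predictor density whose smoothness grows with $p$ (Powell, Stock and Stoker 1989). The semiparametric estimators of Ma and Zhu (2012) need smooth index densities and smooth conditional moments of $x$. For monotone links, the $\sqrt n$ results of Sherman (1993) and of Balabdaoui, Groeneboom and Hendrickx (2019) use differentiability conditions, while Balabdaoui, Durot and Jankowski (2019) prove the rate $n^{1/3}$ for least squares.

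The closest results for general designs assume a twice differentiable link. Hristache, Juditsky, Polzehl and Spokoiny (2001) obtain the $\sqrt n$ rate for $d\le3$. Dalalyan, Juditsky and Spokoiny (2008) obtain it, up to a logarithm, for $d\le4$.

This leaves two questions. Can deleting cases make the classical methods $\sqrt n$ consistent when the predictor density is unknown and has no smoothness? For which links can any method be $\sqrt n$ consistent in that setting?

On the Hölder scale, apart from the boundary case, the two questions have the same answer. Section 2 shows that trimming by distances can fail, and that no estimator is $\sqrt n$ consistent for all links with $s<d/2$ derivatives. For twice differentiable links this threshold falls at $d=4$, exactly where the results above stop. Section 3 constructs one subset of the cases that works simultaneously for every $d$, every $B$ and every $s>d/2$, and for single index links of bounded variation. Only a local lower bound on the predictor distribution is assumed, together with moment and rank conditions. Sections 4 and 5 contain examples, applications and limitations.

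Several ideas are borrowed. Hirshberg and Wager (2021) show that weights which balance a Donsker class need no smoothness of the density ratio. Zubizarreta, Paredes and Rosenbaum (2014) choose a largest subset under balance constraints. The proofs also use stratified sampling as in discrepancy theory (Beck and Chen 1987), pivotal rounding (Deville and Tillé 1998; Srinivasan 2001), and absolutely convergent Fourier expansions of ridge functions (Barron 1993). The lower bound adapts the two-mixture method of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), and its pointwise form is in the spirit of Ritov and Bickel (1990).

## 2 PROPERTIES OF ESTIMATORS WITH NONELLIPTICAL PREDICTORS

Vectors have the Euclidean norm and matrices the operator norm. An estimator $\hat\Pi$ is *$\sqrt n$ consistent* at a distribution if $\|\hat\Pi-\Pi\|=O_P(n^{-1/2})$. A *frame* is a matrix with $p$ rows and orthonormal columns.

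Write $s>0$ as $s=k+\eta$, where $k$ is an integer and $0<\eta\le1$. The Hölder norm $\|g\|_s$ is the largest supremum norm of a derivative of order at most $k$, plus the largest $\eta$–Hölder constant of a derivative of order $k$. For a function on the line, $\|g\|_V$ is its supremum norm plus its total variation.

**Remark 1.** These known facts are used below.

a) Brillinger (1983), Li (1991): If $z$ is spherically symmetric, $A$ is a frame and $g$ is real valued, then $E[z\,g(A^Tz)]\in\text{span}(A)$ whenever the expectation exists. To see this, reflect $z$ in span$(A)$.

b) Hoeffding (1963): If independent $X_i$ lie in intervals of lengths $c_i$, then $P(|\sum(X_i-EX_i)|>y)\le2\exp(-2y^2/\sum c_i^2)$.

c) Jackson's theorem (Timan 1963, ch. 5): A function $g$ on $\mathbb R^d$ with period $2\pi$ in each variable is uniformly within $C_{s,d}\|g\|_sN^{-s}$ of a trigonometric polynomial of degree at most $N$ in each variable.

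d) Cator and Lopuhaä (2012): The minimum covariance determinant estimator converges to its population value if that value is unique and every hyperplane has probability less than the coverage. Ellipticity is not needed.

The first result shows that the two distances in a DD plot may carry no information about which cases to delete.

**Proposition 1** (See appendix for proof). Let $x=(x_{(1)},x_{(2)})^T$ have density $(2\pi)^{-1}e^{-\|x\|^2/2}(1+\frac12\sin4\vartheta)$, where $\vartheta$ is the polar angle. Let $E(Y\mid x)=x_{(1)}^3$, so that $\beta=(1,0)^T$. Then the Mahalanobis distance of every affine equivariant location and dispersion functional is a multiple of $\|x\|$. For every bounded weight $w(\|x\|)\ge0$ with positive mean, the population weighted OLS slope is a nonzero multiple of $(1,1/12)^T$.

The next result applies to every estimator. Let $\Theta_s$ consist of the triples $(f,g,A)$ such that

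- $f$ is a continuous density on $\{\|x\|\le2\}$ lying between $1/2$ and $3/2$ times the uniform density;
- $g$ is the restriction to $\{\|v\|\le2\}$ of a function on $\mathbb R^d$ with $\|g\|_s\le1/2$;
- $A$ is a frame with $d$ columns.

Under such a triple, $x$ has density $f$, the response $Y=\pm1$ has conditional mean $g(A^Tx)$, and $\Pi=AA^T$. Use the supremum distance for $f$ and $g$ and the operator norm for $A$. Then $\Theta_s$ is a complete metric space, by the Arzelà–Ascoli theorem.

**Theorem 2** (See appendix for proof). Let $1\le d<p$ and $0<s<d/2$.

i) For every nonempty open set $O\subset\Theta_s$ there is $c>0$ such that, for all large $n$ and every estimator $\hat\Pi$,
$$\sup_O P\left(\|\hat\Pi-\Pi\|>c\,n^{-2s/(2s+d)}\right)\ge1/4.$$

ii) For every sequence of estimators, the triples at which it is $\sqrt n$ consistent lie in a countable union of closed nowhere dense sets. In particular, it fails to be $\sqrt n$ consistent at some point of every nonempty open set.

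Notice that $2s/(2s+d)<1/2$ exactly when $s<d/2$. Since $O$ is arbitrary, the failure is not caused by a weak signal or by a lack of identifiability. Fine oscillations of the link and of the predictor density can combine to imitate a rotation of the index space.

## 3 IMPROVING ELLIPSOIDAL TRIMMING

Choose a *target* distribution $Q$ on the closed unit ball $\mathbb B$, with a spherically symmetric density $q$ that is positive and Lipschitz on $\mathbb B$. Uniform and truncated normal targets are allowed. From the predictors alone, choose an ellipsoid $T_n+R_n\mathbb B$, and put $z_i=R_n^{-1}(x_i-T_n)$. The ellipsoid may be fixed in advance or may come from a robust estimator, as in Remark 1d.

**Assumption (E1):** There are a bounded open set $U$ and a continuous function $f_0>0$ on $U$ such that $P(x\in V)\ge\int_Vf_0$ for all Borel sets $V\subset U$. Also $(T_n,R_n)\to(T_0,R_0)$ in probability, where $R_0$ is nonsingular and $E_0=T_0+R_0\mathbb B\subset U$.

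The function $f_0$ is only a lower bound. It may be a small constant, and it need not be known. The predictor distribution may have an unbounded or discontinuous density, a singular part, and arbitrary tails. Let $Q_0$ be the distribution of $T_0+R_0z$ for $z\sim Q$, and let

$$\gamma_0=\min_{z\in\mathbb B}\frac{|\det R_0|\,f_0(T_0+R_0z)}{q(z)}>0.$$

Fix an integer $r\ge2$; the value $r=2$ suffices for OLS and SIR. Given a finite family $\mathcal A$ of frames, the *test functions* on $\mathbb B$ are

$$\frac{z^\alpha\cos(\xi^Tz)}{\log(e+\|\xi\|)},\qquad\frac{z^\alpha\sin(\xi^Tz)}{\log(e+\|\xi\|)},\qquad z^\alpha I(a^Tz\le t).\tag{3.1}$$

Here $z^\alpha$ is any monomial of degree at most $r$, the vector $a$ is any column of a frame in $\mathcal A$, and $t$ is any multiple of $1/n$ in $[-2,2]$. The frequency $\xi$ is either an integer vector with $\|\xi\|\le\log n$, or a vector $Ak$, where $A\in\mathcal A$ has $d$ columns and $k\in\mathbb Z^d$ has $\max|k_l|\le n^{1/d}$.

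Unless stated otherwise, $\mathcal A$ is the union over $d=1,\dots,p-1$ of $1/n$–nets, of polynomial size, of the frames with $d$ columns. Thus it does not depend on the model.

Cases outside the ellipsoid get weight zero. For weights $w_i$ on the other cases, define

$$\Delta_w(\phi)=\sum_iw_i\Big[\phi(z_i)-\int\phi\,dQ\Big],\qquad\tau_n=\frac{\sqrt n}{(\log n)^{1/4}},\qquad h=n^{-1/(4p)}.$$

*Balanced trimming* has two steps.

1. Solve the linear program that maximizes $\sum w_i$ subject to $0\le w_i\le1$ and $|\Delta_w(\phi)|\le\tau_n$ for every test function $\phi$. The program is feasible, since $w=0$ is allowed.

2. Partition $z$–space into cubes of side $h$. While some cube holds two weights $w_i,w_j\in(0,1)$, replace them by $w_i+\omega$ and $w_j-\omega$. Here $\omega$ is random with mean zero, and its two possible values are the largest and smallest that keep both weights in $[0,1]$. At the end, retain the set $S$ of cases with weight 1.

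Each replacement makes a weight equal to 0 or 1, so there are at most $n$ replacements. Let $m=|S|$, and write $\Delta_S$ when the weights are the indicator of $S$.

**Theorem 3** (See appendix for proof). Suppose (E1) holds and $0<\gamma<\gamma_0$.

i) With probability tending to one,
$$m\ge\gamma n\quad\text{and}\quad|\Delta_S(\phi)|\le2\tau_n\ \text{ for every test function }\phi.\tag{3.2}$$
For a fixed ellipsoid, the exceptional probability is $O(1/n)$, uniformly over distributions with the same $U$ and $f_0$.

ii) If $f_0$ is the density of $x$ on $U$, then $m/n\to\gamma_0$ in probability. No subset whose empirical predictor distribution converges to $Q_0$ can have more than $(\gamma_0+o_P(1))n$ cases.

An iid sample from $Q$ has imbalances of order $\sqrt n$, while those in (3.2) are $o(\sqrt n)$. So the retained cases match the target more closely than a true EC sample would.

Let $u(z)$ be the vector of monomials of degree at most $r$. The retained moments and their EC counterparts are

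$$\hat\theta=\frac1m\sum_{i\in S}W_i\otimes u(z_i),\qquad\theta(T,R)=\int g\big(B^T(T+Rz)\big)\otimes u(z)\,dQ(z).$$

Write $\theta_n=\theta(T_n,R_n)$ and $\theta_0=\theta(T_0,R_0)$.

**Assumption (E2):** Either a) $d=1$ and each component of $g$ has $\|g_l\|_V<\infty$, or b) each component has $\|g_l\|_s<\infty$ for some $s>d/2$.

Only the values of $g$ on the bounded set $B^TU$ matter. Hence a) covers every real valued monotone link, including links with jumps.

**Theorem 4** (See appendix for proof). Suppose (E1) holds, (1.1) holds on $U$, and $E[\|W\|^2I(x\in U)]<\infty$.

i) For every measurable link, $\hat\theta\to\theta_0$ in probability.

ii) If (E2) holds, then $\sqrt m(\hat\theta-\theta_n)\to N(0,\Gamma)$ in distribution, where
$$\Gamma=\int\text{Cov}(W\mid x=T_0+R_0z)\otimes u(z)u(z)^T\,dQ(z).$$

For $m$ cases with predictors drawn independently from $Q_0$, the limiting covariance would be $\Gamma+\text{Cov}_Q(g\otimes u)$. Balanced trimming removes the second term.

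A *moment method* is a map $\Psi$ that turns $\hat\theta$ into a rank $d$ projection in the $z$ coordinates. Its estimator $\hat\Pi$ is the projection onto $R_n^{-T}\,\text{range}\,\Psi(\hat\theta)$. Call the method *regular* if, on a neighborhood of $\theta_0$, the map $\Psi$ is continuously differentiable and sends each $\theta(T,R)$ to the projection onto span$(R^TB)$. In other words, the method should work when the predictors do have the target distribution.

**Proposition 5** (See appendix for proof). i) For $d=1$ and $W=(1,Y)^T$, OLS is regular if $\beta^Tx$ and $E(Y\mid x)$ have nonzero covariance under $Q_0$. This holds for every monotone link that is not constant on the interior of $\beta^TE_0$.

ii) Let $W$ hold the indicators of fixed slices. Then SIR is regular if, under $Q_0$, the slices have positive probabilities and their centered means span $d$ dimensions.

iii) Let $Q$ be uniform, and let $G(\hat\theta)$ be the matrix with columns
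$$\frac1m\sum_{i\in S}W_{il}\,\nabla\big[(1-\|z\|^2)z^\alpha\big]_{z=z_i},$$
one for each component $l$ and each monomial of degree at most $r-1$. Projection onto the leading $d$ left singular vectors of $G$ is regular if $G(\theta_0)$ has rank $d$. This rank condition holds for all large $r$, unless $g(B^Tx)$ is, almost everywhere on $E_0$, a function of fewer than $d$ linear combinations.

**Corollary 6** (See appendix for proof). Assume the conditions of Theorem 4.

i) Every regular moment method is consistent for $\Pi$. Under (E2) it is $\sqrt n$ consistent, and $\sqrt m(\hat\Pi-\Pi)$ has a centered normal limit.

ii) Let $d=1$ and $W=(1,Y)^T$, assume (E2), and let $\hat\beta$ be the OLS slope from the retained cases. Put $\Sigma_0=\text{Cov}_{Q_0}(x)$. There are scalars $\kappa_n$, converging in probability to $\text{Cov}_{Q_0}(\beta^Tx,E(Y\mid x))/\beta^T\Sigma_0\beta$, such that
$$\sqrt m(\hat\beta-\kappa_n\beta)\to N\Big(0,\ \Sigma_0^{-1}E_{Q_0}\big[\text{Var}(Y\mid x)(x-T_0)(x-T_0)^T\big]\Sigma_0^{-1}\Big).$$

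iii) Let $s>d/2$ and $\lambda>0$. In the model $\Theta_s$, use the ellipsoid $\mathbb B$ and the method of Proposition 5iii with $W=Y$. Then $E\|\hat\Pi-\Pi\|=O(n^{-1/2})$ uniformly over the triples for which the $d$th singular value of $G(\theta_0)$ exceeds $\lambda$.

If $\text{Var}(Y\mid x)=\sigma^2$, the covariance in ii) is the linear model formula $\sigma^2\Sigma_0^{-1}$, with no term for lack of fit.

The set of triples in iii) is open for every $s$. It is nonempty for small $\lambda$, as a small multiple of the link $\|v\|^2$ shows. Hence Theorem 2 and Corollary 6iii concern the same problem, and $d/2$ is its smoothness threshold. The threshold does not depend on $p$.

The default linear program has $n^{O(p^2)}$ constraints. If $d$ is known, the exponent can be made free of $p$ by alternating between trimming and fitting. The scheme resembles a concentration algorithm, and also the structural adaptation of Hristache et al. (2001).

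Fix $J\ge1$ and put $\rho_j=n^{-j/(2J)}$. Form $J-1$ blocks of $\lfloor n/\log n\rfloor$ cases, and let block $J$ hold the rest. Use the same ellipsoid for all blocks. The *start* $\hat A_0$ is any frame with $d$ columns. At step $j$, let $\mathcal A$ be a $\rho_{j+1}$–net of the frames within $2\rho_{j-1}$ of $\hat A_{j-1}$. Apply balanced trimming to block $j$ with this $\mathcal A$, using the block size in place of $n$. Let $\hat A_j$ be a frame for the range of $\Psi(\hat\theta)$.

**Theorem 7** (See appendix for proof). Assume the conditions of Theorem 4 and (E2), with $s\ge1$ in case b), and let $\Psi$ be regular. For any start, the output of step $J$ satisfies the conclusions of Theorem 4 and Corollary 6i–ii, and $m\ge(\gamma_0-o_P(1))n$. The nets can be chosen so that each linear program has at most $n$ variables and $O(n^{1+pd/J})$ constraints. In particular, $J=pd$ programs with $O(n^2)$ constraints suffice.

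The condition $s\ge1$ is automatic for $d\ge2$. The constant in the constraint count grows exponentially with $pd$.

## 4 EXAMPLES

Consider the distribution in Proposition 1, with independent errors of variance $\sigma^2$. Its radius has exactly the distribution of a standard normal radius, and every weighting by distance misses $\beta$ by the angle $\arctan(1/12)$. Take the target to be the standard normal distribution truncated to the disc of radius 3, and let $f_0$ be half the normal density. Then $\gamma_0=(1-e^{-4.5})/2>0.49$. Asymptotically, balanced trimming keeps at least 49% of the cases, and OLS is $\sqrt n$ consistent for the direction.

As the disc grows, the resulting bound on the asymptotic variance of $\sqrt n\hat\beta_2$ tends to $2\sigma^2$. With $n$ truly normal predictors and no trimming, that variance is $\sigma^2+E(x_{(1)}^3-3x_{(1)})^2=\sigma^2+6$. So for $\sigma^2<6$ and a large disc, the trimmed nonelliptical sample gives the more accurate direction.

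Next consider binary regression with $P(Y=1\mid x)=F(\beta^Tx)$, where $F$ is an arbitrary distribution function. Suppose (E1) holds and $F$ is not constant on the interior of $\beta^TE_0$. Then OLS on the retained cases gives a $\sqrt n$ consistent, asymptotically normal direction. No derivative of $F$ or of the predictor density is needed.

Finally, consider links with two bounded derivatives, under (E1) and the moment and rank conditions. Balanced trimming is $\sqrt n$ consistent for $d\le3$. For $d=4$, the last statement of Lemma 11, used in the proof of Theorem 4, gives the error $O_P(n^{-1/2}\log^2n)$. For $d\ge5$, Theorem 2 with $2<s<5/2$ shows that no estimator is $\sqrt n$ consistent for all such links and predictor distributions.

## 5 APPLICATIONS AND CONCLUSIONS

The default subset is computed once, from the predictors. It can then be used for any response, any fixed transformation or slicing of that response, and any $d$, provided the conditions of Section 3 hold. Existing software for OLS and SIR is run on the subset without change.

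The method also resists outliers. Suppose each case comes, with probability $\epsilon$, from an arbitrary distribution. The mixture still dominates $(1-\epsilon)f_0$, so (E1) holds as long as the ellipsoid converges inside $U$. This is the reason to use a high breakdown ellipsoid. Let $W$ be bounded, as it is for SIR, and let $k$ outliers fall inside the ellipsoid. Replacing each outlying $W_i$ by $g(B^Tx_i)$ restores the model and does not change $S$. Hence, under (E2),
$$\hat\theta-\theta_n=O_P(n^{-1/2}+k/n).$$
Outliers outside the ellipsoid do not enter $\hat\theta$.

The theory is for fixed $p$. The fraction $\gamma_0$ can be very small when $p$ is large, and the bound on the standardized bias decreases only logarithmically. No claim is made about small samples or about semiparametric efficiency. It remains open whether the logarithm can be removed at $s=d/2$, and whether the exponent in Theorem 2 is attained below the threshold.

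## APPENDIX: MATHEMATICAL PROOFS

The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $n$ is assumed large.

**Proof of Proposition 1.** The distribution is invariant under rotation by $\pi/2$. So an equivariant location is 0, and an equivariant dispersion matrix is a multiple of the identity. The same holds for the weighted mean and covariance. Hence the weighted slope is a positive multiple of $E[w(\|x\|)\,x\,x_{(1)}^3]$. The radius and angle are independent, and
$$\cos^4\vartheta=\tfrac38+\tfrac12\cos2\vartheta+\tfrac18\cos4\vartheta,\qquad\cos^3\vartheta\sin\vartheta=\tfrac14\sin2\vartheta+\tfrac18\sin4\vartheta.$$
Averaging against $1+\frac12\sin4\vartheta$ gives $3/8$ and $1/32$. QED

**Proof of Theorem 2.** i) Take a triple in $O$. Mix its density slightly with the uniform density, and mollify and slightly shrink its link. This gives $(f,g,A)\in O$ such that the bounds on $f$ are strict, $\|g\|_s<1/2$, and $g$ is Lipschitz.

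Choose a smooth function $\chi$, compactly supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\chi(t-j)^2=1$. To construct it, take a bump that is positive on $[-1/2,1/2]^d$ and divide by the square root of the sum of its squared translates. Let $K=n^{2/(2s+d)}$. For signs $\sigma_j=\pm1$, indexed by $\max|j_l|\le2K+1$, put
$$\zeta_\sigma(t)=\sum_j\sigma_j\chi(Kt-j).$$
At most $2^d$ terms are nonzero at any point, so $|\zeta_\sigma|\le2^d$ and $\|\zeta_\sigma\|_s\le CK^s$. Under independent uniform signs, $\zeta_\sigma(t)$ has mean 0 and variance 1 for every $\|t\|\le2$.

Let $b=b_0K^{-s}$ and $\delta=\eta b$, where $b_0$ and $\eta$ are small positive constants. Obtain $A_\delta$ by rotating the first column of $A$ through the angle $\delta$ toward a vector orthogonal to span$(A)$. Then $\|A_\delta A_\delta^T-AA^T\|=\sin\delta$. Define
$$v(x)=\frac{g(A_\delta^Tx)-g(A^Tx)}{b},\qquad f_\sigma(x)=\frac{f(x)\,[1+v(x)\zeta_\sigma(A^Tx)]}{Z_\sigma},$$
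where $Z_\sigma$ is the normalizing constant. Since $g$ is Lipschitz, $|v|\le C\eta$. Hence, for small $b_0$ and $\eta$ and large $n$, all of the triples
$$H_0:\ (f_\sigma,\ g,\ A_\delta)\qquad\text{and}\qquad H_1:\ (f_\sigma,\ g+b\zeta_\sigma,\ A)$$
belong to $O$.

Give $\sigma$ the prior proportional to $Z_\sigma^n$, and let $P_0$ and $P_1$ be the resulting mixture laws of the sample. The predictors have the same law under both. Put $t_i=A^Tx_i$. Given the predictors, the law of $\sigma$ is proportional to
$$\prod_{i=1}^n[1+v(x_i)\zeta_\sigma(t_i)].\tag{A.1}$$
Under $P_0$, the responses are conditionally independent with means $g(A_\delta^Tx_i)$.

Call case $i$ *isolated* if $t_i$ is at least $2/K$ from every other $t_{i'}$ in the maximum norm. The signs that enter $\zeta_\sigma(t_i)$ then enter no other factor of (A.1), so they are conditionally independent of all other signs. By the two moments of $\zeta_\sigma$ noted above, the conditional mean of $\zeta_\sigma(t_i)$ is $v(x_i)$. Thus, under $P_1$, an isolated response is conditionally independent of the other responses and has mean
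$$g(A^Tx_i)+b\,v(x_i)=g(A_\delta^Tx_i).$$
Since the response is binary, its conditional law is exactly the same as under $P_0$.

Let $N$ be the number of cases that are not isolated. The Kullback–Leibler divergence between $\pm1$ variables with means $\mu,\mu'\in[-1/2,1/2]$ is at most $\frac43(\mu-\mu')^2$. For each $\sigma$, the means under $H_0$ and $H_1$ differ by at most $Cb$. By convexity of the divergence, the conditional divergence of $P_1$ from $P_0$ is therefore at most $Cb^2N$.

Given $\sigma$, the $t_i$ are iid with a uniformly bounded density, so $EN\le Cn^2K^{-d}$. Hence
$$\text{KL}(P_1,P_0)\le Cb_0^2\,n^2K^{-2s-d}=Cb_0^2\le1/2$$
for small $b_0$. By Pinsker's inequality the total variation distance is at most $1/2$. No estimate is within $(\sin\delta)/3$ of both projections. So under one of the mixtures, and hence under one of its components, the error exceeds $(\sin\delta)/3$ with probability at least $1/4$. Finally, $\delta=\eta b_0n^{-2s/(2s+d)}$.

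ii) For an integer $M$, let $F_M$ be the set of triples such that $P(\|\hat\Pi_n-\Pi\|>Mn^{-1/2})\le1/8$ for all $n\ge M$. Every triple at which the estimator is $\sqrt n$ consistent lies in some $F_M$.

For fixed $n$, the law of the sample is continuous in total variation on $\Theta_s$, and $\Pi$ is continuous. By Fatou's lemma the probability above is lower semicontinuous, so $F_M$ is closed. By i), $F_M$ has empty interior. Baire's theorem gives the last claim. QED

Four lemmas are needed for the remaining results. The first uses weights that depend on unobserved labels. These weights serve only to show that the linear program has a large value.

**Lemma 8.** Assume (E1) and let $0<\gamma<\gamma_0$. There is a compact neighborhood $\mathcal K$ of $(T_0,R_0)$ for which the following holds with probability $1-O(1/n)$. For all $(T,R)\in\mathcal K$ and all finite families $\mathcal A$, the linear program has value at least $\gamma n-\tau_n$.

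**Proof.** Let $q_{T,R}$ be the density of $T+Rz$ for $z\sim Q$, and fix $\gamma'\in(\gamma,\gamma_0)$. Choose $\mathcal K$ so that its matrices are nonsingular, its ellipsoids lie in a compact set $U_1\subset U$, and $\gamma'q_{T,R}\le f_0$ on each ellipsoid.

Cover $U_1$ by $O(h^{-p})$ disjoint cubes $I_j$ of side $h$, each meeting $U_1$, and let $f_j=\inf_{I_j}f_0$. Then $f_j\ge c$, and $f_0/f_j\to1$ on $I_j$, uniformly in $j$. The predictor distribution is $\sum_jf_jh^p\,\text{Uniform}(I_j)$ plus a nonnegative remainder. Generate the cases from this mixture, and give label $j$ to those from the $j$th uniform component.

The number $N_j$ of cases with label $j$ is binomial with mean $nf_jh^p\ge cn^{3/4}$. By Chernoff's bound, with probability $1-O(1/n)$,
$$N_j\ge(1-n^{-1/4})\,nf_jh^p\quad\text{for all }j.$$
Condition on such labels. Put $w_i=\gamma nh^pq_{T,R}(x_i)/N_j$ if case $i$ has label $j$, and $w_i=0$ if it has no label. Since $\gamma<\gamma'$, all weights lie in $[0,1]$.

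For a bounded function $F$ on the union of the cubes, let
$$\Lambda(F)=\sum_j\frac{h^p}{N_j}\sum_{i\text{ with label }j}F(x_i),\qquad\nu(F)=h^p\sum_j(\text{osc}_{I_j}F)^2,$$
where osc is the supremum minus the infimum. The labeled points are independent and uniform on their cubes. So Remark 1b gives
$$P\Big(\Big|\Lambda(F)-\int F\Big|>y\Big)\le2\exp\big(-cny^2/\nu(F)\big).\tag{A.2}$$

Take $F(x)=\phi(R^{-1}(x-T))\,q_{T,R}(x)$. Here $\phi$ is any function of the form (3.1) with $\|\xi\|\le pn$, $\|a\|=1$ and $|t|\le2$, which includes the test functions of every $\mathcal A$. Then $\sum w_i\phi(z_i)=\gamma n\Lambda(F)$ and $\int F=\int\phi\,dQ$.

If $\phi$ is trigonometric with $\|\xi\|>h^{-1/2}$, then $|F|\le C/\log n$. For all other $\phi$, the oscillation of $F$ is $O(h^{1/2})$, except on cubes that meet the boundary of the ellipsoid or of the half space. Those cubes have total volume $O(h)$, so $\nu(F)=O(h)$. In every case, therefore, $\nu(F)\le C/\log^2n$. With $y=L(n\log n)^{-1/2}$, the right side of (A.2) is at most $2n^{-cL^2}$.

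To make the bound uniform, take an $n^{-2}$–net of the parameters $(T,R,\xi,a,t)$. It has polynomial size. If $F'$ corresponds to the net point nearest to the parameters of $F$, then
$$|F-F'|\le C/n+C\,I_V.$$
Here $V$ is the part of the cubes within $Cn^{-2}$ of the ellipsoid boundary or the hyperplane of that net point. It has volume $O(1/n)$, and $\nu(I_V)=O(h)$. Apply (A.2) to every such $F'$ and $I_V$, with $L$ large. With probability $1-O(1/n)$ we obtain, uniformly in all the parameters,
$$\sum_iw_i\phi(z_i)=\gamma n\int\phi\,dQ+O\big(\sqrt{n/\log n}\big).$$
This includes $\phi=1$, and $\sqrt{n/\log n}=o(\tau_n)$. Hence $w$ is feasible and $\sum w_i\ge\gamma n-\tau_n$. QED

**Lemma 9.** Fix the points $z_i$, a family $\mathcal A$ of polynomial size, and feasible weights $w$. Then Step 2 gives $m\ge\sum w_i-Cn^{1/4}$. With probability $1-O(1/n)$, it also gives $|\Delta_S(\phi)|\le2\tau_n$ for all test functions.

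**Proof.** Let $w'$ be the weights after the last replacement. The total weight in each cube is unchanged, and each cube has at most one fractional weight left. Only $O(n^{1/4})$ cubes meet $\mathbb B$. So dropping the fractional weights changes the total, and each $\Delta(\phi)$, by $O(n^{1/4})$.

Fix $\phi$. Let $y_i\in[0,2]$ be $\phi(z_i)$ minus the smallest value of $\phi$ among the cases in $\mathbb B$ that lie in the same cube. Then
$$\Delta_{w'}(\phi)-\Delta_w(\phi)=\sum_i(w_i'-w_i)y_i.$$

For real $\lambda$, let $M(w)=\prod_i[1+w_i(e^{\lambda y_i}-1)]$. The numbers $e^{\lambda y_i}-1$ have a common sign, so $M$ is concave in the increment $\omega$ of any replacement. Thus $EM(w')\le M(w)$. Also $e^{\lambda y_iw_i'}\le1+w_i'(e^{\lambda y_i}-1)$ by convexity. For $|\lambda|\le1/2$ it follows that
$$E\exp\Big(\lambda\sum(w_i'-w_i)y_i\Big)\le\exp\Big(\sum w_i(e^{\lambda y_i}-1-\lambda y_i)\Big)\le\exp\Big(\lambda^2\sum w_iy_i^2\Big).$$

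We claim that $\sum w_iy_i^2\le Cn/\log^2n$. For frequencies $\|\xi\|>h^{-1/2}$ we have $y_i\le C/\log n$, and for smaller frequencies $y_i^2\le Ch$. For a half space test, $y_i\le Ch$ outside a slab of width $O(h)$. On $\mathbb B$, this slab can be taken to be a difference of two test half spaces. By feasibility its total weight is at most $Cnh+2\tau_n$. This proves the claim.

Take $\lambda=\pm(\log n)^{3/2}n^{-1/2}$. By Markov's inequality, $|\Delta_{w'}(\phi)-\Delta_w(\phi)|>L\sqrt{n/\log n}$ has probability at most $2n^{C-L}$. A union bound with $L$ large finishes the proof. QED

**Lemma 10.** Assume (E1), and suppose (3.2) holds with probability tending to one. If $E[|H(x)|I(x\in U)]<\infty$ and $\psi$ is continuous on $\mathbb B$, then in probability
$$\frac1m\sum_{i\in S}H(x_i)\psi(z_i)\to\int H(T_0+R_0z)\psi(z)\,dQ(z).$$

**Proof.** First let $H$ be continuous with compact support. Replacing $H(x_i)$ by $H(T_0+R_0z_i)$ changes the average by $o_P(1)$. The function $H(T_0+R_0z)\psi(z)$ is a uniform limit on $\mathbb B$ of trigonometric polynomials with integer frequencies. Each fixed integer frequency is eventually tested in (3.2), so the result holds.

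For general $H$, choose a continuous compactly supported $H'$ with $E[|H-H'|(x)I(x\in U)]<\epsilon$. With probability tending to one, the ellipsoid lies in $U$ and $m\ge\gamma n$. By the law of large numbers for all $n$ cases, replacing $H$ by $H'$ changes the left side by at most $\epsilon\sup|\psi|/\gamma+o_P(1)$. The predictor distribution dominates $\gamma_0Q_0$, so the right side changes by at most $\epsilon\sup|\psi|/\gamma_0$. Let $\epsilon\to0$. QED

**Lemma 11.** Suppose (3.2) holds. Let $A\in\mathcal A$ and $A_*$ be frames with $d$ columns and $\|A-A_*\|\le\rho$. Let $F(z)=z^\alpha g(A_*^Tz)$, where $g$ is real valued and $z^\alpha$ has degree at most $r$.

i) If $d=1$, then $|\Delta_S(F)|\le C\|g\|_V(\tau_n+n\rho)$.

ii) If $s>d/2$, then $|\Delta_S(F)|\le C\|g\|_s(\tau_n+n^{1-s/d}+n\rho^{\min(s,1)})$. If $s=d/2$, the same bound holds with $\tau_n\log^2n$ in place of $\tau_n$.

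**Proof.** i) Let $D$ be an open or closed lower half space with normal $A_*$. On $\mathbb B$, it differs from a test half space with normal $A$ only within a slab of width $O(\rho+1/n)$. This slab can be taken to be a difference of two test half spaces. It has $Q$ probability $O(\rho+1/n)$, so by (3.2) it contains $O(n\rho+\tau_n)$ retained cases. Hence $|\Delta_S(z^\alpha I_D)|\le C(\tau_n+n\rho)$.

If $g$ is nondecreasing with infimum $g_-$ and supremum $g_+$, then
$$g(t)=g_+-\int_{g_-}^{g_+}I(g(t)\le y)\,dy.$$
Each set $\{g\le y\}$ is a lower half line, the whole line, or empty. Integrate the bound just obtained. A general $g$ is a difference of two nondecreasing functions bounded by $C\|g\|_V$.

ii) Replacing $A_*$ by $A$ changes $F$ uniformly by at most $C\|g\|_s\rho^{\min(s,1)}$. Multiply $g$ by a smooth cutoff that equals 1 on the unit ball and is supported in $(-\pi,\pi)^d$, and extend the product periodically.

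By Remark 1c there are trigonometric polynomials $g_j$, of degree at most $2^j$ in each variable, within $C\|g\|_s2^{-js}$ of this function. Put $g_{-1}=0$. The difference $g_j-g_{j-1}$ has $O(2^{jd})$ coefficients and supremum norm at most $C\|g\|_s2^{-js}$. By Parseval's identity and the Cauchy–Schwarz inequality, the absolute values of its coefficients sum to at most $C\|g\|_s2^{-j(s-d/2)}$. This is Bernstein's classical argument.

Let $j_n$ be the largest $j$ with $2^j\le n^{1/d}$. For $j\le j_n$, every frequency $Ak$ of $g_j(A^Tz)$ is tested, and $\log(e+\|Ak\|)\le C(j+1)$. Therefore
$$\big|\Delta_S\big(z^\alpha g_{j_n}(A^Tz)\big)\big|\le C\|g\|_s\,\tau_n\sum_{j=0}^{j_n}(j+1)2^{-j(s-d/2)}.$$
The sum is bounded if $s>d/2$, and it is $O(\log^2n)$ if $s=d/2$. The remainder $g-g_{j_n}$ contributes at most $C\|g\|_sn^{1-s/d}$. QED

**Proof of Theorem 3.** i) Apply Lemma 8 with a constant between $\gamma$ and $\gamma_0$, and then apply Lemma 9 conditionally on the data. By (E1), $(T_n,R_n)\in\mathcal K$ with probability tending to one. The bounds in the two lemmas depend on the predictor distribution only through $U$ and $f_0$. Since Lemma 8 is uniform in $\mathcal A$, this argument also covers data dependent families of polynomial size.

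ii) Let $S'$ be a subset whose empirical predictor distribution converges weakly to $Q_0$ in probability. By Lemma 10, $S$ is such a subset. Let $H\ge0$ be continuous, not identically zero, and supported in the interior of $E_0$. From $\sum_{S'}H(x_i)\le\sum_{i=1}^nH(x_i)$ we get
$$|S'|/n\le\int Hf_0\Big/\int H\,dQ_0+o_P(1).$$
By continuity, $H$ can be chosen to make the ratio arbitrarily close to $\gamma_0$. Together with i), this proves the result. QED

**Proof of Theorem 4.** Work on the event that (3.2) holds and $(T_n,R_n)\in\mathcal K$. Put $\varepsilon_i=W_i-g(B^Tx_i)$. Condition on the predictors and on the random choices in Step 2. Then $S$ and the $z_i$ are fixed, while the $\varepsilon_i$, $i\in S$, are independent with mean zero.

By Lemma 10, the conditional covariance of
$$Z_n=m^{-1/2}\sum_{i\in S}\varepsilon_i\otimes u(z_i)$$
converges in probability to $\Gamma$. Since $u$ is bounded, each conditional Lindeberg sum is at most
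$$\frac{C}{n}\sum_{i=1}^nI(x_i\in U)\,E\big[\|\varepsilon_i\|^2I(\|\varepsilon_i\|>c\sqrt n)\mid x_i\big].$$
The expectation of this bound tends to zero. By the Lindeberg–Feller theorem, the conditional characteristic function of $Z_n$ converges in probability to that of $N(0,\Gamma)$. Taking expectations gives $Z_n\to N(0,\Gamma)$.

i) We have $\hat\theta=m^{-1}\sum_Sg(B^Tx_i)\otimes u(z_i)+m^{-1/2}Z_n$. Apply Lemma 10.

ii) Let $A_*$ be any frame for span$(R_n^TB)$. Then $g(B^Tx)=g_*(A_*^Tz)$, where $g_*(v)=g(B^TT_n+B^TR_nA_*v)$. The norms in (E2) of the components of $g_*$ are bounded, uniformly over $\mathcal K$ and over the choice of $A_*$. Moreover,
$$\hat\theta-\theta_n=m^{-1}\Delta_S\big(g_*(A_*^Tz)\otimes u(z)\big)+m^{-1/2}Z_n.\tag{A.3}$$
Lemma 11 applies with $\rho=1/n$. In case a) its bound is $O(\tau_n)=o(\sqrt n)$. In case b) it is also $o(\sqrt n)$, because $s/d>1/2$ and $\min(s,1)>1/2$. Since $m\ge\gamma n$, the result follows. QED

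**Proof of Proposition 5.** i) and ii) Under $Q$, the mean of $z$ is 0 and its covariance is a multiple of the identity. By Remark 1a, the OLS slope and the SIR slice means computed from $\theta(T,R)$ lie in span$(R^TB)$. Near $\theta_0$ they span that space. The slope is nonzero, and the $d$th SIR eigenvalue is separated from the next one, so the projections are smooth functions of the moments. A nonconstant monotone function of a variable with positive density on an interval has nonzero covariance with that variable.

iii) Let $F(z)=g(B^T(T+Rz))$. If $v$ is orthogonal to span$(R^TB)$, then $F$ is constant on chords of $\mathbb B$ parallel to $v$. The function $(1-\|z\|^2)z^\alpha$ vanishes at both ends of each chord, so its derivative along $v$ integrates to zero there. Thus all columns of $G(\theta(T,R))$ lie in span$(R^TB)$, and rank $d$ gives regularity as before.

Suppose the rank at $\theta_0$ is less than $d$ for every $r$. The column spaces increase with $r$, so some nonzero $v\in\text{span}(R_0^TB)$ is orthogonal to all of them. Polynomials are dense in $C^1(\mathbb B)$. Hence $\int F\,\partial_v\psi=0$ for every smooth $\psi$ supported in the open ball. So $F$ has distributional derivative zero along a subspace of dimension $p-d+1$. Since the ball is convex, $F$ is almost everywhere a function of $d-1$ linear combinations. QED

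**Proof of Corollary 6.** i) Write $\hat\Pi=\Phi(\hat\theta,R_n)$, where $\Phi$ is continuously differentiable near $(\theta_0,R_0)$ and $\Phi(\theta_0,R_0)=\Pi$. Consistency follows from Theorem 4i. Under (E2), both parts of Theorem 4 give $\theta_n\to\theta_0$. Hence $\Phi(\theta_n,R_n)=\Pi$ with probability tending to one. Expand $\Phi$ in its first argument and apply Theorem 4ii.

ii) By (3.2), the first two moments of the retained $z_i$ are within $o_P(n^{-1/2})$ of those of $Q$. Write $\text{Cov}_Q(z)=c_QI_p$. Then
$$\hat\beta=c_Q^{-1}R_n^{-T}\,\frac1m\sum_{i\in S}z_iY_i+o_P(n^{-1/2}).$$
By Remark 1a, replacing the average by the corresponding part of $\theta_n$ gives $\kappa_n\beta$. Here $\kappa_n$ is the slope of $E(Y\mid x)$ on $\beta^Tx$ under the target on $T_n+R_n\mathbb B$. Apply Theorem 4ii, noting that $c_Q^{-1}R_0^{-T}z=\Sigma_0^{-1}(x-T_0)$ when $x=T_0+R_0z$.

iii) Assumption (E1) holds throughout $\Theta_s$ with the same $U$ and the same constant $f_0$. So (3.2) fails with probability $O(1/n)$, uniformly. On (3.2), equation (A.3), Lemma 11 and $|Y|=1$ bound the conditional expectation of $\|G(\hat\theta)-G(\theta_0)\|$ by $Cn^{-1/2}$, again uniformly. Since $G(\theta_0)$ has rank $d$,
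$$\lambda\|\hat\Pi-\Pi\|\le\|(I_p-\hat\Pi)G(\theta_0)\|\le2\|G(\hat\theta)-G(\theta_0)\|.$$
Off (3.2), use $\|\hat\Pi-\Pi\|\le1$. QED

**Proof of Theorem 7.** The nets can be chosen with $O((\rho_{j-1}/\rho_{j+1})^{pd})=O(n^{pd/J})$ frames. Each frame contributes $O(n)$ test functions, which gives the constraint count. By the proof of Theorem 3i, (3.2) holds in each block, with the block size in place of $n$, with probability tending to one.

We show by induction that, with probability tending to one, some frame $A_*$ for span$(R_n^TB)$ is within $2\rho_{j-1}$ of $\hat A_{j-1}$. This is true for $j=1$, since any two frames are within distance 2.

Suppose it is true at step $j$. Then the net contains a frame within $\rho_{j+1}$ of $A_*$. Condition on all predictors, on the responses in earlier blocks, and on the rounding choices through step $j$. The errors in block $j$ remain independent with mean zero. For $j<J$, equation (A.3) and Lemma 11 give
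$$\hat\theta-\theta_n=O_P\big(\rho_{j+1}+\sqrt{(\log n)/n}\big)=o_P(\rho_j).$$
By regularity, $\Psi(\hat\theta)$ is within $o_P(\rho_j)$ of the projection onto span$(R_n^TB)$. If two rank $d$ projections differ by $\epsilon$, principal angles show that any frame for one is within $\sqrt2\,\epsilon$ of a frame for the other. This completes the induction.

At step $J$, Lemma 11 applies with $\rho=\rho_{J+1}=o(n^{-1/2})$, and the block has $n-o(n)$ cases. Hence the first term of (A.3) is $o_P(n^{-1/2})$. With the conditioning just described, the proofs of Theorem 4 and Corollary 6i–ii apply. QED
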